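\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ev}{\mathrm{ev}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\MV}{MV}

\title{Exact Conditions for Low-CP-Rank Tensor Completion via Interpolation by Complete Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which sampling patterns determine a generic tensor of canonical polyadic (CP) rank $r$. Eliminating one factor matrix leads to an interpolation problem: when can polynomials with prescribed supports meet transversally at $r$ generic points? We solve this problem for every $r$, and more generally for arbitrary linear systems on an arbitrary complex variety. For polynomials there are exactly three obstructions. A subfamily may involve too few variables, it may involve too few monomials after its supports are translated, or, for $r=3$ only, it may have mixed volume less than three. We deduce a necessary and sufficient combinatorial condition for finite completability, in every rank and order, for patterns in which each slice either has at most $r+1$ samples or has a support that occurs at least $r$ times. This class contains all the constraint tensors of Ashraphijuo and Wang, whose proposed criterion we show to be false. For patterns with repeated supports we also characterize unique complex completability below the largest finitely completable rank. The interpolation theorem gives, in addition, a lower bound on mixed volumes that extends the Esterov--Gusev theorem on systems with a single solution.

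\begin{IEEEkeywords}
Low-rank tensor completion, CP decomposition, finite completability, unique completability, interpolation, Bernstein's theorem.
\end{IEEEkeywords}
\end{abstract}

\section{Introduction}

Multi-way data in signal processing and machine learning are often modeled by tensors of low CP rank, and often only some entries are observed. Before choosing a completion algorithm, one would like to know from the positions of the samples whether they determine a generic tensor of the given rank, either uniquely or up to finitely many possibilities.

In rank one this is a well-understood question about an integer lattice \cite{KKKR}. For matrices, Pimentel-Alarc\'on, Boston and Nowak \cite{PBN} proved that the constraints imposed on an $r$-dimensional column space by sets of $r+1$ coordinates are independent exactly when every $t$ of the sets cover at least $t+r$ coordinates. Ashraphijuo and Wang \cite{AW} sought the analogue for CP rank. They eliminated the last factor matrix, recorded the remaining equations in a \emph{constraint tensor} with $r+1$ entries per slice, and appealed to Bernstein's theorem to decide independence by counting variables. Their criterion is not correct (Example~\ref{ex:AW}). Later work expresses finite completability through the rank of a Jacobian, gives a sufficient packing condition \cite{CMNT}, and finds the asymptotic number of random samples needed at fixed rank \cite{HT}. Sufficient conditions are also known when entire fibers are sampled \cite{SD}. None of these results describes combinatorially which constraint tensors give independent equations.

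We answer that question in every rank and order. The difference from the matrix case is that the unknowns are $r$ points of a torus, and the equations on them are nonlinear. Slices with disjoint supports can give dependent equations, and rank three behaves differently from every other rank. We treat three problems.

{\bf Problem (i):} Decide when polynomials with given supports can vanish at $r$ generic points and have independent differentials there.

We prove that this is possible if and only if every $t$ of the supports (A) span at least $t$ dimensions, (B) cover at least $t+r$ lattice points however they are translated, and (C) in the case $r=3$, have mixed volume at least three whenever they span exactly $t$ dimensions. This is the monomial case of Theorem~\ref{thm:interp}, our main result, which holds for any linear systems on any irreducible complex variety. The case $r=1$ is the known criterion for a generic complete intersection to be nonempty \cite{KK}. The case of equal systems is classical (see Lemma~\ref{lem:one}, and \cite{LP} for hypersurfaces of equal degree). The closest earlier result for unequal supports is the classification of tuples of mixed volume one by Esterov and Gusev \cite{EG}, which corresponds to $r=2$. Their proof uses the Aleksandrov--Fenchel inequality. Ours shows that in a minimally dependent family each polynomial is a multilinear function of the others. Composing two such functions produces a quadratic form, and its rank can exceed two only in the exceptional case or when $r=2$, which we treat separately.

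{\bf Problem (ii):} Characterize the sampling patterns that leave finitely many completions.

Theorem~\ref{thm:finite} gives a necessary condition and a sufficient condition for arbitrary patterns. They coincide if every slice has at most $r+1$ samples or has a support that occurs at least $r$ times. This covers the sparsest informative sampling of slices, and it covers data collected under any fixed list of missingness patterns. For these patterns and $r\ne3$ the condition can be tested without error in expected polynomial time. For other patterns we do not close the gap between the two conditions.

{\bf Problem (iii):} Characterize the patterns that leave exactly one completion.

For repeated supports that pass the finiteness test at rank $r+1$, Theorem~\ref{thm:unique} shows that uniqueness over $\C$ at rank $r$ is equivalent to two lattice conditions. The idea of passing from finiteness at rank $r+1$ to uniqueness at rank $r$ is familiar from the trisecant lemma and from the work of Massarenti and Mella \cite{MM}, which is applied to completion in \cite{HT}.

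Section~\ref{sec:back} contains notation and examples. Section~\ref{sec:fin} proves the interpolation theorem and the conditions for finite completability. Section~\ref{sec:uni} treats uniqueness, Section~\ref{sec:test} gives the test, and Section~\ref{sec:con} concludes.

\section{Background}\label{sec:back}

\subsection{Preliminaries and Notations}

Let $d\ge3$ and $n_1,\dots,n_d\ge2$, and let
\[
\mathcal U=\sum_{l=1}^r\mathbf a_1^l\otimes\dots\otimes\mathbf a_d^l
\]
be a real or complex $n_1\times\dots\times n_d$ tensor with generic factors. Throughout, \emph{generic} means outside a proper Zariski closed subset. A \emph{completion} is a tensor of CP rank at most $r$, over the same field, that agrees with $\mathcal U$ on the set $\Omega$ of sampled positions. Slices are obtained by fixing the last index.

Put $N=\sum_{i<d}(n_i-1)$ and $P=\prod_{i<d}n_i$. Scale the factors so that $\mathbf a_i^l(1)=1$ for $i<d$. The other entries of $\mathbf a_1^l,\dots,\mathbf a_{d-1}^l$ form a point $x_l$ of the torus $\TT=(\C^*)^N$. We identify a cell $(j_1,\dots,j_{d-1})$ of a slice with the vector $\alpha\in\{0,1\}^N$ for which $x_l^\alpha=\prod_{i<d}\mathbf a_i^l(j_i)$. With $c_{kl}=\mathbf a_d^l(k)$,
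\begin{equation}\label{eq:model}
\mathcal U(\alpha,k)=\sum_{l=1}^r c_{kl}\,x_l^\alpha .
\end{equation}
The \emph{support} $\Omega_k\subset\Z^N$ of slice $k$ is its set of sampled cells.

{\bf Assumption 1:} $|\Omega_k|\ge r$ for every $k$, and $r\le\min\{n_d,P-N\}$.

The first part is needed to determine the $c_{kl}$. The second ensures that the fully observed tensor has finitely many decompositions, as shown in the proof of Lemma~\ref{lem:jac}.

Let $(A_s)_{s\in E}$ be a finite family of finite nonempty subsets of $\Z^N$, with repetitions allowed. For $S\subseteq E$, let $\Lambda_S$ be the lattice generated by the differences $\alpha-\alpha'$ with $\alpha,\alpha'\in A_s$ and $s\in S$. If $\rank\Lambda_S=|S|$, let $\MV(S)$ be the mixed volume of the convex hulls of the $A_s$, $s\in S$, normalized so that a unimodular simplex of $\Lambda_S$ has volume one.

\begin{definition}\label{def:adm}
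The family is \emph{$r$-admissible} if every nonempty $S\subseteq E$ satisfies:
\begin{itemize}
\item[(A)] $\rank\Lambda_S\ge|S|$;
\item[(B)] $\left|\bigcup_{s\in S}(A_s+v_s)\right|\ge|S|+r$ for all $v_s\in\Z^N$;
\item[(C)] if $r=3$ and $\rank\Lambda_S=|S|$, then $\MV(S)\ge3$.
\end{itemize}
An \emph{$r$-basis} is an $r$-admissible family with $N$ members. A group of slices \emph{carries} an $r$-basis if one can be formed from their supports, with repetitions allowed.
\end{definition}

We use four standard facts.
\begin{itemize}
\item {\bf Fact 1} (Rado; see \cite{Sch}): Given subspaces $G_s$ of a vector space, there are independent vectors $\gamma_s\in G_s$ if and only if $\dim\sum_{s\in S}G_s\ge|S|$ for every $S$.
\item {\bf Fact 2} (Bernstein \cite{Ber}): The number of common zeros in $(\C^*)^t$ of $t$ generic Laurent polynomials with given supports is the normalized mixed volume of the supports.
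\item {\bf Fact 3} (Bertini \cite{Jou}): If a morphism from an irreducible variety to affine space has image of dimension at least two, the preimage of a generic affine hyperplane is nonempty and irreducible.
\item {\bf Fact 4} (\cite{Sam}): On an irreducible complex variety, the units, that is, the nowhere vanishing regular functions, form a finitely generated group modulo constants.
\end{itemize}

\subsection{Problem Statement and Motivating Examples}

We want to read from the sets $\Omega_k$ whether $\mathcal U$ has infinitely many completions, finitely many, or one. Two examples show why counting variables does not suffice.

\begin{example}\label{ex:AW}
Let $\mathcal U$ be $2\times2\times2$ of rank two, and sample three entries in each slice. Theorem~1 of \cite{AW} asks for $r\sum_{i<d}n_i-r^2-r(d-2)=2$ constraints, and there are two. Each meets both rows and both columns, so the left side of the inequality in that theorem equals $2$ for every nonempty set of constraints. The theorem therefore asserts finite completability. But a generic tensor of rank two is an interior point of the set of such tensors in $\mathbb R^8$, so six entries leave infinitely many completions. The discrepancy comes from \cite[Lemma~3]{AW}, which prescribes an $r\times r$ block of a factor matrix. The symmetries of a CP decomposition only rescale and permute its components.
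\end{example}

\begin{example}\label{ex:blocks}
Divide a $4\times4$ slice into four $2\times2$ blocks. Put $y_i=\mathbf a_1(2i)/\mathbf a_1(2i-1)$ and $z_j=\mathbf a_2(2j)/\mathbf a_2(2j-1)$ for $i,j\in\{1,2\}$. Up to a common factor, block $(i,j)$ carries the monomials $1,y_i,z_j,y_iz_j$. Any $t$ blocks involve at least $t$ of the four variables.

For $r=2$, delete the last cell of each block. Two points of $\C^4$ lie on a line, and any combination of $1,y_i,z_j$ that vanishes at both points vanishes on that line. Hence the four equations are dependent. The supports are disjoint, but their translates fit into five points, in violation of (B).

For $r=3$, take the full blocks. Condition (B) now holds, since translates of two different blocks cover at least six points, and translates of two opposite blocks cover at least seven. However, three generic points of $\C^4$ lie on a curve whose coordinates are M\"obius functions of one parameter. On this curve a combination of $1,y_i,z_j,y_iz_j$ has a quadratic numerator, so it vanishes identically if it vanishes at the three points. The equations are again dependent. The mixed volume is two, in violation of (C).
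\end{example}

\section{Deterministic Conditions for Finite Completability}\label{sec:fin}

Section~\ref{sub:geo} sets up the interpolation problem, and Section~\ref{sub:con} connects it to completion. Section~\ref{sub:min} determines the structure of minimally dependent families. The main theorems follow in Section~\ref{sub:ind}.

\subsection{Geometry}\label{sub:geo}

Let $X$ be an irreducible complex variety. A \emph{system} is a nonzero finite-dimensional space $V$ of rational functions on $X$. For tensors we need $X=\TT$ and the systems $V_A=\operatorname{span}\{x^\alpha:\alpha\in A\}$.

For generic $\x=(x_1,\dots,x_r)\in X^r$, let $V(\x)$ be the subspace of functions vanishing at every $x_l$. It has codimension $r$ if $\dim V\ge r$. Put
\[
G_V=\{\dd f(x_1):f\in V(\x)\}.
\]
For a finite family $(V_s)_{s\in E}$ and $S\subseteq E$, put $\rho_r(S)=\dim\sum_{s\in S}G_{V_s}$ and $\kappa(S)=\rho_1(S)$. If all $\dim V_s\ge r$, computing the differential at $x_1$ gives
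\begin{equation}\label{eq:proj}
\rho_r(S)=\dim\operatorname{image}\Big(X\dashrightarrow\prod_{s\in S}\PP\big(V_s(x_2,\dots,x_r)^*\big)\Big).
\end{equation}

\begin{definition}
The family is \emph{$r$-independent} if, for generic $\x$, there are $f_s\in V_s(\x)$ whose differentials at $x_1$ are linearly independent.
\end{definition}

By Fact~1 this means that $\rho_r(S)\ge|S|$ for every $S$. By symmetry, generic $f_s\in V_s(\x)$ then have independent differentials at all $r$ points.

Multiplying a system by a nonzero rational function changes none of these notions, so we may assume $1\in V_s$. Bases of the $V_s$, $s\in S$, map $X$ to an affine space. Let $X_S$ be the smooth locus of the closure of the image. Then
\[
\kappa(S)=\dim X_S=\dim\sum_{s\in S}D_s(x),\qquad D_s(x)=\{\dd f(x):f\in V_s\},
\]
for generic $x$. If $\kappa(S)=|S|$, let $\deg S$ be the number of common zeros in $X_S$ of generic $f_s\in V_s$, $s\in S$. These zeros are nondegenerate and lie in any prescribed dense open subset. The general forms of (A)--(C) are the following conditions on every nonempty $S$:
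\begin{itemize}
\item[(a)] $\kappa(S)\ge|S|$;
\item[(b)] $\dim\sum_{s\in S}u_sV_s\ge|S|+r$ for all nonzero rational functions $u_s$;
\item[(c)] if $r=3$ and $\kappa(S)=|S|$, then $\deg S\ge3$.
\end{itemize}

The first lemma is the classical case of one system.

\begin{lemma}\label{lem:one}
If $\dim V\ge r$ and the image of $X$ in $\PP(V^*)$ has dimension $\kappa$, then $\dim G_V=\min\{\kappa,\dim V-r\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:proj}, $\dim G_V$ is the dimension obtained by projecting the image $r-1$ times, each time from a generic point of the current variety. Such a projection lowers the dimension only if the variety contains the line through two generic points. In that case the variety is linear, and since it spans the ambient space, it is the whole space. The last ambient space has dimension $\dim V-r$.
\end{proof}

In the next two lemmas we shrink $X$ so that it is smooth and all the functions are regular.

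\begin{lemma}\label{lem:psi}
Suppose that $\dim V_s>r$ for $s\in S$, and let $\Psi_S(\x)=(V_s(\x))_{s\in S}$. At generic $\x$, the differential of $\Psi_S$ kills $(\xi_1,\dots,\xi_r)$ if and only if $\dd f(x_l)\xi_l=0$ for all $l$, all $s\in S$ and all $f\in V_s(\x)$.

If $S$ is $r$-independent and all $\dim V_s=r+1$, then $\Psi_S$ is dominant onto $\prod_{s\in S}\PP(V_s)$. For fixed generic $x_1$ it is dominant onto $\prod_{s\in S}\PP(V_s(x_1))$.
\end{lemma}

\begin{proof}
Differentiating $f(x_l)=0$ gives $\dot f(x_l)=-\dd f(x_l)\xi_l$, and evaluation identifies $V_s/V_s(\x)$ with $\C^r$. This proves the first statement. In the independent case the differential therefore has rank $r|S|$, or $(r-1)|S|$ when $x_1$ is fixed. These are the dimensions of the two targets.
\end{proof}

Let
\[
\mathcal Z_S=\Big\{(x,f)\in X\times\prod_{s\in S}V_s: f_s(x)=0\text{ for all }s\in S\Big\}.
\]
This is a vector bundle over $X$, so it is irreducible. Write $Z_S(f)\subseteq X$ for its fiber over $f$, with $Z_\emptyset=X$. The monomial case of the next lemma is due to Khovanskii \cite{Kho}.

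\begin{lemma}\label{lem:irr}
Suppose that $\kappa(T)>|T|$ for every nonempty $T\subseteq S$. For generic $f$, the variety $Z_S(f)$ is nonempty and irreducible, and the $\dd f_s$ are independent at each of its points.
\end{lemma}

\begin{proof}
The last claim follows from generic smoothness, since the constant terms of the $f_s$ are generic. For the rest, use induction on $|S|$ and fix $s\in S$. At a generic point of $\mathcal Z_{S-s}$, the point $x$ is generic and the vectors $\dd f_j(x)\in D_j(x)$, $j\in S-s$, are generic. Fact~1, with $D_s(x)$ listed twice, shows that $D_s(x)$ has dimension at least two modulo these vectors. Thus the image of $Z_{S-s}(f)$ under a basis of $V_s$ has dimension at least two, and Fact~3 applies.
\end{proof}

\subsection{Constraint Sets}\label{sub:con}

Following \cite{AW}, fix $r$ cells in each $\Omega_k$. Adding one of the remaining cells gives $|\Omega_k|-r$ \emph{constraint sets} of size $r+1$. They are the slices of the constraint tensor of \cite{AW}. For a constraint set $e$, let $f_e$ span $V_e(\x)$. The $f_e$ that belong to slice $k$ form a basis of $V_{\Omega_k}(\x)$. Let $\mathbf J$ be the matrix with $rN$ columns that has, for each constraint set $e$ of each slice $k$, the row
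\begin{equation}\label{eq:J}
\big(c_{k1}\,\dd f_e(x_1)\ \big|\ \cdots\ \big|\ c_{kr}\,\dd f_e(x_r)\big).
\end{equation}
The usual Jacobian criterion takes the following form.

\begin{lemma}\label{lem:jac}
Under Assumption~1, $\mathcal U$ is finitely completable if and only if $\rank\mathbf J=rN$. In that case the parameters $(\x',c')$ of every completion of a generic $\mathcal U$ lie in any prescribed dense open set.
\end{lemma}

\begin{proof}
The $r$-tuples of complex tensors of rank at most one form an irreducible variety, and $(\x,c)$ are coordinates on a dense open subset of it. By \eqref{eq:model}, the samples in slice $k$ are the functional $h\mapsto\sum_lc_{kl}h(x_l)$ on $V_{\Omega_k}$. A tangent vector $(\xi,\dot c)$ changes this functional by
\[
h\mapsto\sum_l\dot c_{kl}h(x_l)+\sum_lc_{kl}\,\dd h(x_l)\xi_l .
\]
There is a $\dot c$ that makes all these changes zero exactly when $\mathbf J\xi=0$, and it is then unique. Hence the sampling map is generically finite if and only if $\rank\mathbf J=rN$. In that case a generic fiber is finite, and it avoids any prescribed proper closed subset, because such a subset has an image of smaller dimension.

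If all entries are sampled, then $\mathbf J\xi=0$ forces $\xi=0$. Indeed, the matrix $(c_{kl})$ has rank $r$, and Lemma~\ref{lem:one} applies with $P-r\ge N$. So $(\x,c)\mapsto\mathcal U$ is locally injective. If $\rank\mathbf J<rN$ for the given $\Omega$, the constant rank theorem now gives infinitely many completions, over either field.
\end{proof}

\subsection{Minimally Dependent Families}\label{sub:min}

Throughout this subsection $r\ge2$, and $(W_s)_{s\in C}$ is a family with $\dim W_s>r$ that satisfies (a) and (c). We assume that it is not $r$-independent and that all its proper subfamilies are. Our aim is to show that it violates (b).

Write $|C|=m+1$. Lemma~\ref{lem:one} gives $m\ge1$, and Fact~1 gives
\begin{equation}\label{eq:rankm}
\dim\sum_{s\in C}G_{W_s}=m .
\end{equation}
Normalize $1\in W_s$ and replace $X$ by $X_C$. Then $X$ is smooth, $\dim X\ge m+1$, and the functions in the $W_s$ are regular and together separate points.

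Choose generic subspaces $V_s\subseteq W_s$ of dimension $r+1$ containing $1$. They have three properties:
\begin{itemize}
\item[(P1)] every proper subfamily of $(V_s)$ is $r$-independent;
\item[(P2)] the family $(V_s)$ satisfies (a);
\item[(P3)] if $r=3$ and $\dim X=m+1$, generic members of the $V_s$, $s\in C$, have at least three common zeros.
\end{itemize}
Indeed, each of these finitely many requirements is witnessed for the $W_s$ by one function $h_s$ from each system. It holds for subspaces $V_s$ containing $1$ and $h_s$, where in (P1) we also choose $V_s$ so that evaluation at the witnessing points maps it onto $\C^r$. Each requirement persists under perturbation, so all of them hold generically.

From now on $\kappa$, $D_s$, $\Psi_S$, $\mathcal Z_S$ and $Z_S$ refer to the $V_s$. Given generic $\x$, let $f_s$ span $V_s(\x)$. By Lemma~\ref{lem:psi}, any $m$ of the $f_s$ are jointly generic.

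\begin{lemma}\label{lem:tight}
We have $\kappa(T)>|T|$ for every nonempty proper subset $T$ of $C$.
\end{lemma}

\begin{proof}
Suppose that $\kappa(T)=|T|$, and put $J=C\setminus T$ and $D_T=\sum_{s\in T}D_s(x_1)$. By (P1), the $\dd f_s(x_1)$, $s\in T$, form a basis of $D_T$. By (P2) and Fact~1 there are independent vectors $\gamma_s\in D_s(x_1)$, $s\in C$, and those indexed by $T$ span $D_T$. Hence generic vectors of the $D_j(x_1)$, $j\in J$, are independent modulo $D_T$. Since $J$ is $r$-independent, the last statement of Lemma~\ref{lem:psi} shows that the $\dd f_j(x_1)$ are such generic vectors. Thus all $m+1$ differentials are independent, contrary to \eqref{eq:rankm}.
\end{proof}

Lemma~\ref{lem:irr} therefore applies to every proper subset of $C$.

\begin{lemma}\label{lem:Z}
For generic $\x$, the smooth irreducible variety $Z=Z_{C-b}(f)$ does not depend on $b\in C$. Every function in every $W_s(\x)$ vanishes on $Z$, so $W_s|_Z=V_s|_Z$ has dimension $r$. Moreover, the point $[f_b]\in\PP(V_b)$ is a rational function $\theta_b$ of $([f_s])_{s\ne b}$.
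\end{lemma}

\begin{proof}
Restrict $\Psi_{C-b}$ to a small dense open subset of $X^r$. Its fiber through $\x$ is a nonempty open subset of $Z_{C-b}(f)^r$, hence irreducible. By \eqref{eq:rankm}, at each $x_l$ the differential of any function in $W_s(\x)$ lies in the span of the $\dd f_j(x_l)$, $j\ne b$. By Lemma~\ref{lem:psi}, the map $\x\mapsto W_s(\x)$ has zero differential along the fiber, so it is constant there. Thus $W_s(\x)$ vanishes on $Z_{C-b}(f)$.

In particular $f_b$ vanishes there, so $Z_{C-b}(f)=Z_C(f)$ for every $b$. Finally, $[f_b]$ is constant on the generic fibers of the dominant map $\Psi_{C-b}$, so it factors rationally through that map.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $a,b\in C$ be distinct, put $J=C\setminus\{a,b\}$, and let $Y=Z_J(f_J)$ for generic $f_J=(f_j)_{j\in J}$.
\begin{enumerate}
\item The spaces $V_a$ and $V_b$ restrict injectively to $Y$. There is a unit $g$ on $Y$ with $gV_a|_Y=V_b|_Y$, and multiplication by $g$ induces $\theta_b(f_J,\cdot)$.
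\item The map $\theta_b$ is induced by a multilinear map $\Theta_b:\prod_{s\ne b}V_s\to V_b$.
\item Each single system $V_a$ separates the points of $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) With $f_J$ fixed, a generic $f_a$ comes from a generic $\x\in Y^r$. A nonzero element of $V_a$ vanishing on $Y$ would lie in $V_a(\x)$. It would then be proportional to every generic $f_a$, which is impossible. The same argument applies to $V_b$.

By Lemmas~\ref{lem:irr} and~\ref{lem:Z}, both $f_a$ and $f_b$ vanish on the smooth variety $Y$ exactly along $Z$, and to order one. So $f_b/f_a$ is a unit on $Y$. For each unit $g$, the set $\{h\in V_a:gh\in V_b|_Y\}$ is a linear subspace. By Fact~4 there are countably many such subspaces. They cover a dense open subset of $V_a$, so one of them is all of $V_a$. For this $g$ we have $gV_a|_Y=V_b|_Y$ by dimension. Since $gf_a$ vanishes at $\x$, it is proportional to $f_b$.

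2) Represent $\theta_b$ by multihomogeneous polynomials without a common factor. Their common zero set has codimension at least two. This remains true in $\PP(V_a)$ after $f_J$ is specialized generically. By 1), the specialized map is a projective linear isomorphism, so the polynomials have degree one in $f_a$. This holds for every $a\ne b$.

3) Suppose that all functions of $V_a$ agree at $z,z'\in Z$. For any $b\ne a$ we have $W_b|_Z=gV_a|_Z$. This space contains $1$, so $g(z)=g(z')$. Hence all functions of every $W_b$ agree at $z$ and $z'$, and $z=z'$.
\end{proof}

The unit $g$ depends on $f_J$. The next two lemmas replace it by a function on $X$ that does not.

\begin{lemma}\label{lem:three}
If $r\ge3$, there are nonzero rational functions $u_s$ on $X$, independent of $\x$, such that $\dim\big(\sum_{s\in C}u_sV_s\big)|_Z\le r$ for generic $\x$.
\end{lemma}

\begin{proof}
Fix $b$ and put $u_b=1$. Let $a\ne b$ and $J=C\setminus\{a,b\}$. Define
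\[
g(x,f_J)=\Theta_b(f_J,1)(x),\qquad g'(x,f_J)=\Theta_a(f_J,1)(x).
\]
Both are multilinear in $f_J$. By Lemma~\ref{lem:lin}, for generic $f_J$ the maps $\Theta_b(f_J,\cdot):V_a\to V_b$ and $\Theta_a(f_J,\cdot):V_b\to V_a$ act on $Y$ as multiplication by $g$ and $g'$, and they are inverse up to a scalar. Their composite is therefore $\pi(f_J)$ times the identity, where $\pi$ is a nonzero polynomial that is homogeneous of degree two in each $f_j$. Since $\mathcal Z_J$ is irreducible,
\begin{equation}\label{eq:gg}
g(x,f_J)\,g'(x,f_J)=\pi(f_J)\quad\text{on all of }\mathcal Z_J .
\end{equation}

Fix $j\in J$ and put $K=J-j$. For generic $f_K$, let $X'=Z_K(f_K)$, which is irreducible, and let $q=\pi(f_K,\cdot)$, a nonzero quadratic form on $V_j$. By \eqref{eq:gg}, for every $x\in X'$ the restriction of $q$ to the hyperplane $V_j(x)$ is a product of two linear forms.

\emph{Step 1: $q$ has rank at most two.} Suppose otherwise. Restriction to a hyperplane that does not contain the radical preserves the rank. So every $V_j(x)$, $x\in X'$, contains the radical; that is, the functions in the radical vanish on $X'$. Lemma~\ref{lem:lin} for the pair $(j,a)$ shows that $V_j$ restricts injectively to a subvariety of $X'$. Hence the radical is zero and $q$ has rank $r+1$.

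The restriction of such a form to a hyperplane has rank at least $r-1$, with equality only for tangent hyperplanes. It follows that $r=3$ and that the image of $X'$ in $\PP(V_j^*)$ lies in the smooth quadric surface dual to $q$. By Lemma~\ref{lem:lin}, $Z$ maps injectively into the section of this quadric by the plane $f_j=0$, which is a conic. Thus $\dim Z=1$ and $\dim X=m+1$. Since $V_b|_Z$ is a unit multiple of $V_j|_Z$, a generic member of $V_b$ has at most two zeros on $Z=Z_{C-b}(f)$. This contradicts (P3).

\emph{Step 2: separation of variables.} Write $q=\lambda\lambda'$ with linear forms $\lambda,\lambda'$. By \eqref{eq:gg}, at each $x\in X'$ one of the pairs $\{g,\lambda\}$ and $\{g,\lambda'\}$ is linearly dependent on $V_j(x)$. Both conditions are closed and $X'$ is irreducible, so one of them, say the first, holds everywhere. Hence, for $x\in X'$ and $f_j\in V_j(x)$ with $\lambda(f_j)\ne0$, the quotient $g(x,f_K,f_j)/\lambda(f_j)$ does not depend on $f_j$.

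Now consider the triples $(x_1,x_2,f_J)$ with $(x_1,x_2)$ generic and $f_J\in\prod_{j\in J}V_j(x_1,x_2)$. They form a vector bundle over an open subset of $X^2$. At a generic point of this bundle $f_J$ is generic, by Lemma~\ref{lem:psi}. By the preceding paragraph,
\[
\chi=\frac{g(x_1,f_J)}{g(x_2,f_J)}
\]
does not depend on $f_j$, for each $j\in J$. So $\chi$ is a rational function of $(x_1,x_2)$ alone. This is also true, trivially, if $J$ is empty.

Since $r\ge3$, we may take $f_J$ to vanish at three generic points, which gives
\[
\chi(x_1,x_2)=\chi(x_1,x_3)/\chi(x_2,x_3).
\]
Fixing $x_3$ at a generic value, we obtain $\chi(x_1,x_2)=u_a(x_1)/u_a(x_2)$ for a nonzero rational function $u_a$. Therefore $g/u_a$ is constant on $Z$, and $u_aV_a|_Z=V_b|_Z$. This holds for every $a\ne b$, and $\dim V_b|_Z=r$.
\end{proof}

\begin{lemma}\label{lem:two}
The conclusion of Lemma~\ref{lem:three} also holds for $r=2$.
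\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lin}, $Z$ injects into a line, so $\dim Z=1$ and $\dim X=m+1$. Fix a nonzero rational form $\omega$ of top degree on $X$. For $(x,f)\in\mathcal Z_C$, where $f$ is now any tuple vanishing at $x$, define $\Delta$ by
\[
\bigwedge_{s\in C}\dd f_s(x)=\Delta(x,f)\,\omega(x).
\]
Fix generic $x$. By (P2), $\Delta$ is a nonzero multilinear form on $\prod_sV_s(x)$. By Lemma~\ref{lem:tight}, differentiation identifies each plane $V_s(x)$ with $D_s(x)$.

We claim that $\Delta$ is irreducible. For nonempty $T\subseteq C$, let $\Sigma_T$ be the set of tuples $(\gamma_s)\in\prod_sD_s(x)$ that satisfy a linear relation with support exactly $T$. It is obtained from the linear space $\{\sum_{s\in T}\gamma_s=0\}$ by rescaling $|T|-1$ of the vectors. So it is irreducible, of codimension at least $\kappa(T)-|T|+1$. For $T\ne C$ this is at least two. Hence the hypersurface $\Delta=0$ is the closure of $\Sigma_C$. A multilinear form has no repeated factor, and the claim follows.

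Fix $b$ and a determinant on the three-dimensional space $V_b$. By Lemma~\ref{lem:Z} and the irreducibility of $\mathcal Z_{C-b}$, the function $\Theta_b(f_{C-b})$ lies in $V_b(x)$. So does $f_b$. Therefore
\[
\det\big(f_b,\Theta_b(f_{C-b}),h\big)=\sigma_b(x,f)\,h(x)\qquad(h\in V_b)
\]
for a nonzero multilinear form $\sigma_b$. For generic $f_{C-b}$, regard $\sigma_b$ and $\Delta$ as linear forms in $f_b\in V_b(x)$. Both vanish at $f_b=\Theta_b(f_{C-b})$, the second because this function vanishes on the curve $Z_{C-b}(f)$. So $\sigma_b/\Delta$ does not depend on $f_b$. Since $\Delta$ is irreducible and involves $f_b$, it divides $\sigma_b$. The degrees agree, so $\sigma_b=u_b(x)\Delta$ for a nonzero rational function $u_b$. Thus, on $\mathcal Z_C$,
\begin{equation}\label{eq:two}
\Delta(x,f)\,u_b(x)h(x)=\det\big(f_b,\Theta_b(f_{C-b}),h\big)\qquad(b\in C,\ h\in V_b).
\end{equation}

Finally, fix $a$ and generic $f_{C-a}$, so that $Z=Z_{C-a}(f)$. Choose $w\in V_a$ nonconstant on $Z$. For $x\in Z$, substitute $f_a=w-w(x)$ in \eqref{eq:two}. The factor $\Delta$ becomes a nonzero rational function on $Z$, the same for all $b$ and $h$. The right side is linear in $f_a$, so it becomes a linear combination of $1$ and $w(x)$. Hence $(\sum_bu_bV_b)|_Z$ has dimension at most two.
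\end{proof}

\subsection{Independence and Finite Completability}\label{sub:ind}

\begin{theorem}\label{thm:interp}
Let $r\ge1$. A finite family of systems on an irreducible complex variety is $r$-independent if and only if every nonempty subfamily satisfies {\rm(a)}, {\rm(b)} and {\rm(c)}. In particular, a family $(V_{A_s})$ on the torus is $r$-independent if and only if $(A_s)$ is $r$-admissible.
\end{theorem}

\begin{proof}
Suppose that $f_s\in V_s(\x)$ have independent differentials at all the $x_l$. Then (a) is immediate. For $V=\sum_{s\in S}u_sV_s$, the functions $u_sf_s$ are linearly independent elements of $V(\x)$, which gives (b). If $\kappa(S)=|S|$, the images of the $x_l$ are $r$ distinct nondegenerate common zeros in $X_S$. They persist under perturbation of the $f_s$, so $\deg S\ge r$. This gives (c).

Conversely, assume (a)--(c). For $r=1$, Fact~1 gives independence. Let $r\ge2$ and suppose that the family is not $r$-independent. Choose a minimal subfamily $(W_s)_{s\in C}$ that is not $r$-independent. By (b), $\dim W_s>r$, so Section~\ref{sub:min} applies. Take the $u_s$ of Lemma~\ref{lem:three} or Lemma~\ref{lem:two}, and put $V=\sum_{s\in C}u_sW_s$.

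By those lemmas and Lemma~\ref{lem:Z}, $\dim V|_Z\le r$. Evaluation at $\x$ maps $V|_Z$ onto $\C^r$, so it is injective. Thus $V(\x)$ vanishes on $Z$, and $\dim G_V\le\operatorname{codim}Z=m$. On the other hand, the ratios of elements of $V$ include all functions of all the $W_s$. So the image of $X$ in $\PP(V^*)$ has dimension $\dim X\ge m+1$. Lemma~\ref{lem:one} now gives
\[
\dim V\le m+r<|C|+r,
\]
contrary to (b).

For monomial systems, $X_S$ is birational to the torus with character lattice $\Lambda_S$. Hence $\kappa(S)=\rank\Lambda_S$, and $\deg S=\MV(S)$ by Fact~2. Taking $u_s=x^{v_s}$ shows that (b) implies (B). For the converse, clear denominators so that the $u_s$ are polynomials, and let $v_s$ be their lexicographically leading exponents. Every point of $\bigcup_s(A_s+v_s)$ is the leading exponent of an element of $\sum_su_sV_{A_s}$. So (B) implies (b).
\end{proof}

Before returning to tensors, we record a consequence for sparse polynomial systems.

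\begin{corollary}\label{cor:mv}
Let $A_1,\dots,A_N\subset\Z^N$ have positive mixed volume, and let
\[
\mu=\min_{S\ne\emptyset,\ (v_s)}\Big(\Big|\bigcup_{s\in S}(A_s+v_s)\Big|-|S|\Big).
\]
For every $r\le\mu$ with $r\ne3$, any $r$ generic points of the positive orthant are nondegenerate roots of a real system with these supports. In particular, the mixed volume is at least $\mu$, unless $\mu=3$ and the mixed volume is $2$.
\end{corollary}

\begin{proof}
Positive mixed volume implies (A), so the family is $r$-admissible. For real $\x$ the spaces $V_{A_s}(\x)$ are defined over $\mathbb R$, so the $f_s$ given by Theorem~\ref{thm:interp} can be chosen real. Nondegenerate roots persist under perturbation, and Fact~2 gives the bound.
\end{proof}

For equal supports this is the classical inequality $\operatorname{Vol}(A)\ge|A|-N$. For mixed volume one it says that some $t$ of the supports fit, after translation, into $t+1$ points, which is the main step in \cite{EG}. Example~\ref{ex:blocks} shows that the exception occurs.

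\begin{definition}
A pattern is \emph{$r$-simple} if every support with more than $r+1$ cells occurs in at least $r$ slices. It is \emph{$r$-fold} if every support with more than $r$ cells occurs in at least $r$ slices.
\end{definition}

\begin{theorem}\label{thm:finite}
Suppose that Assumption~1 holds, and consider the following statements.
\begin{enumerate}
\item The slices can be divided into $r$ disjoint groups, each of which carries an $r$-basis.
\item A generic real or complex tensor $\mathcal U$ of CP rank $r$ is finitely completable.
\item One can form $r$ families from the supports, each an $r$-basis, using slice $k$ at most $|\Omega_k|-r$ times in total.
\end{enumerate}
For every pattern, $1)\Rightarrow2)\Rightarrow3)$. For an $r$-simple pattern the three statements are equivalent.
\end{theorem}

\begin{proof}
Assume 1). For each slice $k$ in group $l$, specialize $(c_{k1},\dots,c_{kr})$ to the $l$-th unit vector. The rows \eqref{eq:J} of this group then vanish outside the $l$-th block, and by Theorem~\ref{thm:interp} they have rank $N$. So $\mathbf J$ has rank $rN$ for this $c$, and hence for generic $c$. Lemma~\ref{lem:jac} gives 2).

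Assume 2). Take a nonzero $rN\times rN$ minor of $\mathbf J$ and expand it along its $r$ blocks of columns. A nonzero term gives $r$ disjoint collections of $N$ constraint sets such that the $f_e$ in the $l$-th collection have independent differentials at $x_l$. Replace each constraint set by the support of its slice. The resulting families are $r$-independent, so they are $r$-bases by Theorem~\ref{thm:interp}. This is 3).

Assume 3) for an $r$-simple pattern. A slice with at most $r+1$ cells is used in at most one basis, and we put it in the corresponding group. Every larger support has at least $r$ copies, and we put one copy in each group. The remaining slices are placed arbitrarily. This gives 1).
\end{proof}

\begin{remark}
Fix any list of supports, and suppose that many slices can be collected with each of them. Under Assumption~1, if the list carries an $r$-basis, then $r$ slices per support give finite completability. If it does not, no number of slices does.
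\end{remark}

\section{Deterministic Conditions for Unique Completability}\label{sec:uni}

In this section $r\ge2$ and the pattern is $r$-fold. Let $(A_s)_{s\in E}$ be its distinct supports with more than $r$ cells, and put $V_s=V_{A_s}$. We first compare the tangent spaces at two of the points $x_l$, and then use this comparison to match the components of two completions.

Put $Q_s=V_s(\x)^*$. For a common zero $z$ of all the $V_s(\x)$, define
\[
\Gamma(z)=\big\{(f\mapsto\dd f(z)\xi)_{s\in E}:\xi\in T_z\TT\big\}\subseteq\bigoplus_{s\in E}Q_s .
\]
The projection of $\Gamma(x_l)$ to the summands indexed by $S$ has dimension $\rho_r(S)$. A vector $\delta\in\C^E$ acts on $\bigoplus_sQ_s$ by scaling the summands.

\begin{lemma}\label{lem:scale}
If $\rho_{r+1}(E)=N$, then for generic $\x$ there is no nonzero $\delta\in\C^E$ with $\delta\Gamma(x_1)\subseteq\Gamma(x_2)$.
\end{lemma}

\begin{proof}
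Since $\rho_{r+1}\le\rho_r$, we have $\rho_r(E)=N$. The vectors $\delta$ in question form a linear space. Suppose that a generic member $\delta$ has nonempty support $S$. By symmetry there is a $\delta'$ with the same support and $\delta'\Gamma(x_2)\subseteq\Gamma(x_1)$. The projection $1_S$ is a polynomial in $\delta\delta'$, so it preserves $\Gamma(x_2)$. Hence
\[
N=\rho_r(S)+\rho_r(E\setminus S),\qquad \delta\Gamma(x_1)=1_S\Gamma(x_2),
\]
where the second equality follows by comparing dimensions. Since $\rho_{r+1}$ is subadditive and at most $\rho_r$, the first equality forces $\rho_{r+1}(S)=\rho_r(S)$. We derive a contradiction from the second.

Fix $x_1,x_3,\dots,x_r$, and put $V_s'=V_s(x_1,x_3,\dots,x_r)$. Let $\bar X$ be the closure of the image of $\TT$ in $\prod_{s\in S}\PP((V_s')^*)$, and let $y=(y_s)$ be the image of $x_2$. By \eqref{eq:proj} and Lemma~\ref{lem:one}, $\dim\bar X=\rho_r(S)>0$. Its tangent space at $y$ is $1_S\Gamma(x_2)$. Let $p$ be the map that projects each factor from $y_s$. By \eqref{eq:proj}, the image of $\bar X$ under $p$ has dimension $\rho_{r+1}(S)$.

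For $\xi\in T_{x_1}\TT$, let $\xi_s\in(V_s')^*$ be the functional $f\mapsto\dd f(x_1)\xi$. It does not depend on $x_2$. For $y'\in\bar X$ near $y$, choose the point $x_2$ above $y'$ and the vector $\delta$ holomorphically in $y'$. Then
\[
\nu_\xi(y')=\big(\delta_s(y')\,\xi_s \bmod y_s'\big)_{s\in S}
\]
is a holomorphic vector field on $\bar X$ near $y$. It is linear in $\xi$, and the vectors $\nu_\xi(y)$ fill the tangent space.

On the integral curve of $\nu_\xi$ through $y$, the $s$-th component always moves toward the fixed vector $\xi_s$. So it stays in the span of $y_s$ and $\xi_s$. Thus $p$ is constant along this curve wherever it is defined. The map sending $\xi$ to the point reached at time one is a submersion at $\xi=0$, so these curves cover a neighborhood of $y$. Therefore $p$ has positive-dimensional generic fibers on $\bar X$, and $\rho_{r+1}(S)<\rho_r(S)$.
\end{proof}

\begin{theorem}\label{thm:unique}
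Let $r\ge2$, and let the pattern be $r$-fold, satisfy Assumption~1 and carry an $(r+1)$-basis. A generic complex tensor of CP rank $r$ has a unique completion if and only if
\begin{itemize}
\item[{\rm(U1)}] $\Lambda_E=\Z^N$, and
\item[{\rm(U2)}] $\rank\Lambda_S+\rank\Lambda_{E\setminus S}>N$ for every nonempty proper subset $S$ of $E$.
\end{itemize}
These conditions are also sufficient for real tensors.
\end{theorem}

\begin{proof}
Assume (U1) and (U2). By Theorem~\ref{thm:interp}, $\rho_{r+1}(E)=\rho_r(E)=N$ and the supports carry an $r$-basis. By Theorem~\ref{thm:finite} and Lemma~\ref{lem:jac}, the parameters $(\x',c')$ of any completion may be assumed to lie in any prescribed dense open set.

Let $\ev_z\in V_s^*$ denote evaluation at $z$. There are at least $r$ slices with support $A_s$, and their samples span
\[
U_s=\operatorname{span}(\ev_{x_1},\dots,\ev_{x_r}).
\]
Hence there are invertible matrices $M_s$ with $\ev_{x_i'}=\sum_lM_s(i,l)\,\ev_{x_l}$ on $V_s$, and $\Psi_E(\x')=\Psi_E(\x)$.

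By genericity, this common value is a smooth point of the closure of the image of $\Psi_E$, and the differentials at both $\x$ and $\x'$ map onto its tangent space. A tangent vector is a tuple of linear maps $\varphi_s:U_s\to V_s^*/U_s=Q_s$. As in Lemma~\ref{lem:psi}, the tangent space consists of the tuples with $(\varphi_s(\ev_{x_l}))_s\in\Gamma(x_l)$ for every $l$. The same description holds for $\x'$. Moving one point at a time gives
\[
\big(M_s(i,l)\big)_s\,\Gamma(x_l)\subseteq\Gamma(x_i'),\qquad
\big(M_s^{-1}(l',i)\big)_s\,\Gamma(x_i')\subseteq\Gamma(x_{l'}).
\]
By Lemma~\ref{lem:scale}, $M_s^{-1}(l',i)M_s(i,l)=0$ whenever $l\ne l'$. Every column of $M_s^{-1}$ is nonzero, so every row of $M_s$ has exactly one nonzero entry.

Fix $i$, and let $E_l$ be the set of $s$ for which the nonzero entry in row $i$ is $M_s(i,l)$. Then $(x_i')^\alpha=x_l^\alpha$ for all $\alpha\in\Lambda_{E_l}$. A relation $\sum_l\alpha_l=0$ with $\alpha_l\in\Lambda_{E_l}$ would give $\prod_lx_l^{\alpha_l}=1$. There are finitely many partitions of $E$, so for generic $\x$ this forces the sum of the $\Lambda_{E_l}$ to be direct. By (U2), only one $E_l$ is nonempty, and by (U1), $x_i'=x_l$. Thus $\x'$ is a permutation of $\x$. Each slice has at least $r$ samples, so these determine $c'$, and the completion is $\mathcal U$.

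Conversely, suppose that (U1) fails. Choose $\zeta\in\TT\setminus\{1\}$ with $\zeta^\alpha=1$ for all $\alpha\in\Lambda_E$, and replace $x_1$ by $\zeta x_1$. If (U1) holds and (U2) fails, then $\Z^N=\Lambda_S\oplus\Lambda_{E\setminus S}$ for some nonempty proper $S$. This splits $\TT$ as a product, and we exchange the second components of $x_1$ and $x_2$.

In both cases the new tuple $\x'$ is generic, gives the same spaces $U_s$, and has $x_1'\notin\{x_1,\dots,x_r\}$. So it fits all the samples. If the resulting tensor were $\mathcal U$, the span of the $r$ rank-one slices given by $\x$ would contain the one given by $x_1'$. The trisecant lemma \cite{CC} excludes this: the span of $r$ generic points of an irreducible nondegenerate projective variety of codimension at least $r$ contains no other point of the variety. It applies here because (B) for the $(r+1)$-basis gives $P-1-N\ge r$.
\end{proof}

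\begin{remark}
For a fixed list of sufficiently repeated supports, let $r^*$ be the largest $r$ for which it carries an $r$-basis. Under Assumption~1 there are infinitely many completions for $r>r^*$, and Theorem~\ref{thm:unique} decides complex uniqueness for $2\le r<r^*$. Among ranks at least two, only $r=r^*$ remains undecided.
\end{remark}

\section{Testing the Conditions}\label{sec:test}

Evaluating a Jacobian at a random point can prove finite completability, but a rank deficiency at that point does not disprove it. Theorem~\ref{thm:interp} supplies the missing certificate.

\begin{corollary}
For $r\ne3$ and $r$-simple patterns satisfying Assumption~1, finite completability can be decided without error in expected time polynomial in $|\Omega|+N$. The rank and the order may be part of the input.
\end{corollary}

\begin{proof}
Let $\mathcal E$ be the collection of constraint sets, with the matroid represented by the vectors $\dd f_e(x_1)$ for generic $\x$. By the proof of Theorem~\ref{thm:finite}, finite completability is equivalent to the existence of $r$ disjoint independent sets of size $N$. The matroid union algorithm \cite{Sch} finds either such sets or a set $\mathcal F\subseteq\mathcal E$ with
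\[
|\mathcal E\setminus\mathcal F|+r\rank\mathcal F<rN .
\]
Run it at a point $\x$ whose coordinates are distinct primes, drawn at random from a list of polynomial size. Independence at this point implies generic independence, so a positive answer is correct.

For a negative answer, take a basis of $\mathcal F$ at this point. It suffices to certify that each fundamental circuit $C$ in $\mathcal F$ is generically dependent. If $C$ is a circuit of the generic matroid, then by Theorem~\ref{thm:interp} it violates (A) or (B) with $S=C$. A violation of (A) is checked directly, and for $r=1$ this is the only case.

Otherwise, for the translations that violate (B), the polynomials $x^{v_e}f_e$ satisfy a linear relation $\sum_e\beta_ex^{v_e}f_e=0$. The unique relation $\sum_e\eta_{el}\,\dd f_e(x_l)=0$ therefore has $\eta_{el}$ proportional to $\beta_ex_l^{v_e}$. For a fixed $e'\in C$,
\[
\frac{\eta_{e1}\,\eta_{e'2}}{\eta_{e2}\,\eta_{e'1}}=(x_1/x_2)^{v_e-v_{e'}} .
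\]
The left side is a computable rational number of polynomial bit length. Division by the chosen primes recovers $v_e-v_{e'}$, and we verify the violation of (B) by counting points.

We restart whenever a step or a verification fails. A run on the generic matroid depends on the nonvanishing of polynomially many minors of polynomial degree. By the Schwartz--Zippel lemma \cite{Schw}, a sufficiently long list of polynomial size makes each attempt succeed with probability at least $1/2$.
\end{proof}

\section{Conclusions}\label{sec:con}

We have determined when members of given linear systems can meet transversally at $r$ generic points. For sparse polynomials the answer consists of a count of variables, a count of monomials up to translation, and a mixed volume condition that is needed only for $r=3$. This gives the correct form of the independence criterion sought in \cite{AW}. It characterizes finite completability for all $r$-simple patterns satisfying Assumption~1, and it leads to a characterization of unique complex completability for repeated supports below the largest finitely completable rank. Two cases are not settled here: finite completability when large supports occur fewer than $r$ times, and uniqueness at that largest rank.

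\end{document}
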